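# Sharp Outlier Limits for Moment Relaxations of Truncated L₂ Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated L₂-loss of a rigid registration problem can be minimized by enumerating inlier sets, or by a semidefinite relaxation that certifies its own answer. This paper determines, up to constant factors, how few inliers the second approach can handle. We study Lasserre's moment hierarchy for the standard formulation with binary inlier variables. The points lie in the unit ball of $\mathbb R^d$, $d=2,3$, and the inlier threshold is $\epsilon$.

On every data set, order $K$ can only certify a solution whose inlier rate is at least a constant times $\epsilon^d+\epsilon^2/K^d$. Conversely, a constant multiple of this rate suffices at every order above a fixed one. The converse assumes a large sample, well-spread inliers with noise a small fraction of $\epsilon$, and random gross outliers. In this setting a fixed order matches exact optimization in the plane, whereas in space the order must grow like $\epsilon^{-1/3}$. For pure translations we also determine the bound given by each fixed order $K\ge3$, within a constant factor, on every data set.

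## 1. Introduction

Ask, Enqvist and Kahl [1] showed how to minimize a truncated L₂-loss in polynomial time when the model has a fixed number of parameters and least squares is tractable. The point of their method is its tolerance to outliers, and one of their image pairs has over 97% false matches. Much of the later work on the same loss uses semidefinite relaxations instead [16, 17]. These come in a hierarchy of increasing order and cost, and a tight relaxation proves that the solution is optimal. We ask how many outliers this approach tolerates, and how much is gained by raising the order.

As a motivating example, take two 3D scans of unit size. A random false match agrees with a given motion with probability about $\epsilon^3$. The true motion should therefore be optimal once the inlier rate exceeds a multiple of $\epsilon^3$. In the plane the corresponding rate is $\epsilon^2$, so the third dimension makes outliers much less harmful.

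It turns out that a relaxation of fixed order cannot use the third dimension. It needs an inlier rate of order $\epsilon^2$ in space as well. Between $\epsilon^3$ and $\epsilon^2$ the optimum is correct and is found by enumeration, but low-order relaxations cannot certify it.

**Related work.** The enumeration in [1] builds on earlier work on maximizing the number of inliers [5]. Lasserre's hierarchy [10] was brought to geometric vision by Kahl and Henrion [8]; see [18] for a survey. Binary outlier variables are classical [2]. Yang and Carlone used them to relax truncated least squares for rotation search [16], and later for registration and other problems [17]. In [17] they observe tightness with up to 60–90% outliers.

The closest analysis is that of Peng, Fazlyab and Vidal [14], who give conditions under which the relaxation of [16] is or is not tight. Error bounds for robust estimators based on sums of squares are given in [4, 9]. We know of no published result that locates the outlier limit across the orders of the hierarchy.

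Three of our tools are borrowed. Bounding the degree of a polynomial through its sensitivity goes back to Nisan and Szegedy [13], and related polynomial inequalities are applied to sums of squares in [11]. The cancellation in Lemma 2 is Melnikov's symmetrization of the Cauchy kernel [12]. Polynomial kernels are a standard tool for convergence rates of the hierarchy [6].

**Contributions.** The main contribution is that the critical inlier rate for order $K$ is
$$\alpha_K=\epsilon^d+\epsilon^2/K^d,\qquad d=2,3, \tag{1}$$
up to constant factors. Necessity holds for all data. Sufficiency holds above a fixed order, for large samples with accurate, well-spread inliers and random gross outliers. It follows from a deterministic criterion in which the gross outliers need not be random.

The second contribution explains the exponent 2. For translations in any dimension, a relaxation of fixed order $K\ge3$ measures the largest value of
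$$\frac{\text{number of matches in a ball of radius }\rho}{\rho^2},\qquad \rho\ge\epsilon,$$
while the true optimum only depends on $\rho=\epsilon$, both up to constant factors.

## 2. Problem Formulation

**Registration.** We are given $n$ pairs $(x_i,y_i)$ of points in the unit ball of $\mathbb R^d$ and a threshold $0<\epsilon\le1$. A model is a pair $\theta=(R,t)$ with $R\in SO(d)$ and $|t|\le T$, where $T\ge2\sqrt d$ is fixed. The residual vectors are
$$e_i(\theta)=Rx_i+t-y_i .$$
The *score* of $\theta$ is $\sum_i\max(\epsilon^2-|e_i|^2,0)$. The truncated L₂-loss equals $n\epsilon^2$ minus the score. Up to an affine change of the binary variables, the formulation in [17] is the following.

**Problem 1.** *Maximize*
$$S(w,\theta)=\sum_{i=1}^n w_i\,(\epsilon^2-|e_i(\theta)|^2) \tag{2}$$
*subject to $w_i^2=w_i$, $T^2-|t|^2\ge0$, and quadratic equations that define $SO(d)$ and include $R^TR=\mathrm{Id}$.*

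We write $S^*$ for the maximum and $S_X$ for the part of (2) with indices in $X$.

**Definition 1.** *We write $f\preceq g$, and say that this inequality has a certificate of order $K$, if*
$$g-f=\sigma_0+\sigma_1\,(T^2-|t|^2)+\sum_j\tau_jh_j .$$
*Here $\sigma_0,\sigma_1$ are sums of squares, the $\tau_j$ are polynomials, $h_j=0$ are the equality constraints, and every term has degree at most $2K$. Let $U_K$ be the infimum of all $\gamma$ such that $S\preceq\gamma$ at order $K$. Order $K$* certifies *a model if the score of that model equals $U_K$.*

Clearly $U_K\ge S^*$. The constraints imply a ball constraint on all variables, so the moment form of the relaxation also has value $U_K$ [7]. Sparse versions, such as the one in [17], can only give larger values.

**Example.** Fix $R=\mathrm{Id}$ and place the points $y_i-x_i$ on a grid of spacing $3\epsilon$ that fills the unit ball of $\mathbb R^3$. No two matches are compatible, so $S^*=\epsilon^2$. Yet we will see that $U_K$ is at least of order $\epsilon/K^3$.

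**Building certificates.** We use three rules.

1. The polynomials $w_i$, $1-w_i$ and all nonnegative quadratics have certificates of order 1.
2. Certificates can be added and multiplied. In a product the orders add.
3. Let $P$ have degree $O(L)$ and be nonnegative on $[a,b]$. If $X$ is affine and $0\preceq(X-a)(b-X)$ at order $O(1)$, then $0\preceq P(X)$ at order $O(L)$.

The last rule follows from the Markov–Lukács theorem [15]. It states that such a $P$ equals $\sigma_0+\sigma_1(x-a)(b-x)$, with sums of squares $\sigma_0,\sigma_1$ and terms of degree at most $\deg P+1$.

We also need the Fejér polynomial $F_L$ of degree $L-1$, defined by
$$F_L(\sin^2\varphi)=\frac{\sin^2L\varphi}{L^2\sin^2\varphi}=\frac1{L^2}\sum_{j,l=1}^L\cos 2(j-l)\varphi .$$
Its mean over $\varphi$ is $1/L$. Since $|\sin j\varphi|\le|j\sin\varphi|$, we have on $[0,1]$
$$0\le F_L(x)\le1,\qquad xF_L(x)\le L^{-2},\qquad 1-F_L(x)\le L^2x. \tag{3}$$

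**The data.** The following conditions are used only for sufficiency. Fix $\lambda,B>0$, and let $c_0=c_0(d,\lambda)>0$ be the small constant chosen in Section 5.

**Condition 1.** *There are a model $\theta^\circ$ and a partition of the indices into $I\neq\emptyset$ and $O$ such that $|e_i(\theta^\circ)|\le c_0\epsilon$ on $I$ and $|e_i(\theta^\circ)|\ge3\epsilon$ on $O$. Moreover, $I$ contains at least $\lambda|I|$ disjoint $(d+1)$-tuples whose points $x_i$ span simplices of volume at least $\lambda$.*

**Condition 2.** *The pairs $(x_i,y_i)$, $i\in O$, are independent random points of $\mathbb R^{2d}$ with densities at most $B$.*

Below, $c$, $C$ and $K_0$ denote positive constants that may change between occurrences. They depend only on $d,T,\lambda,B$.

**Theorem 1.** *Let $d\in\{2,3\}$ and let $\alpha_K$ be as in (1).*

*(a) For all data and all $K$, we have $U_K\ge c\,\alpha_K n\epsilon^2$. Hence a model certified at order $K$ has at least $c\,\alpha_Kn$ residuals below $\epsilon$.*

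*(b) Assume Conditions 1 and 2, $K\ge K_0$ and $|I|\ge C\alpha_Kn$. With probability at least $1-C\epsilon^{-2d}\exp(-n\epsilon^{2d})$, the least-squares fit to $I$ is the unique optimal model and order $K$ certifies it.*

Part (a) is proved in Section 3 and part (b) in Sections 4 and 5.

## 3. A Barrier for All Data

A certificate must react when a single match is switched on, because that match can be fitted exactly. At low degree these reactions add up when many matches are switched on together. The residuals limit how large the sum can be, and this leads to the following bound.

**Theorem 2.** *Let $d\ge1$ and fix a rotation $R_0$. Suppose that $m\ge1$ of the points $p_i=y_i-R_0x_i$ lie in an axis-parallel box contained in $[-2,2]^d$ with sides at most $2\Delta$. Then*
$$U_K\ \ge\ \frac{c\,m\,\epsilon^2}{K^d\,(K^2+\Delta^2/\epsilon^2)} .$$

**Lemma 1.** *Let $P$ be a polynomial of degree at most $K$ with $P(0)=1$ and $P(x)^2\le1+\beta x$ on $[0,1]$, where $\beta\ge0$. Then $|P'(0)|\le16K^2+2K\sqrt\beta$.*

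*Proof.* The polynomial $V(y)=(P(y^2)-1)/y$ has degree below $2K$, with $V(0)=0$ and $V'(0)=P'(0)$. On $[-1,1]$ it satisfies $|V(y)|\le2/|y|+\sqrt\beta$. Let $M$ be the maximum of $|V|$ there; we may assume $M>0$.

Bernstein's inequality [3] gives $|V'(y)|\le2KM/\sqrt{1-y^2}$. Hence $|V(y)|<M$ for $|y|\le1/(4K)$. The maximum is attained outside this interval, so $M\le8K+\sqrt\beta$. Finally, $|V'(0)|\le2KM$. □

*Proof (Theorem 2).* Let $S\preceq\gamma$ at order $K$. Set $R=R_0$ and set $w_i=0$ for all but the $m$ given indices. Note that $\gamma\ge S^*\ge\epsilon^2$.

Write $\sigma_0=\sum f_k^2$ and $\sigma_1=\sum\tilde f_k^2$. Collect the functions $f_k$ and $\sqrt{T^2-|t|^2}\,\tilde f_k$ in a vector $g(w,t)$. For binary $w$ and $t$ in the box, $|g|^2=\gamma-S$. Define
$$u(w,t)=\langle g(w,t),g(0,t)\rangle/\gamma .$$
This is a polynomial of degree at most $K$ in $w$ and at most $2K$ in $t$. We take it to be multilinear in $w$. We have $u(0,t)=1$, and by Cauchy–Schwarz
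$$u(w,t)^2\le1-\frac S\gamma\le1+\frac1\gamma\sum_jw_j|t-p_j|^2. \tag{4}$$
Let $u_j(t)$ be the coefficient of $w_j$ in $u$. Apply the first inequality with $t=p_j$ and only $w_j$ nonzero. This gives $(1+u_j(p_j))^2\le1-\epsilon^2/\gamma$, so
$$|u_j(p_j)|\ge\epsilon^2/(2\gamma). \tag{5}$$

By multilinearity and Jensen's inequality, (4) holds for all $w\in[0,1]^m$. Fix $t$ and $\omega\in[0,1]^m$. Keep only the coordinates of $\omega$ with $u_j(t)>0$, and apply Lemma 1 to $x\mapsto u(x\omega,t)$. Do the same for the coordinates with $u_j(t)<0$, and add. We get
$$\sum_j\omega_j|u_j(t)|\le32K^2+4K\Big(\frac1\gamma\sum_j\omega_j|t-p_j|^2\Big)^{1/2}. \tag{6}$$

The bounds (5) concern different points $t$, so we average (6) with weights concentrated near them. Parametrize the box by $t_a=o_a+\Delta_a\cos2\varphi_a$, $a=1,\dots,d$, where $\Delta_a\le\Delta$. Let $\varphi^j$ correspond to $p_j$, and put
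$$\omega_j(\varphi)=\prod_{a=1}^dF_K\big(\sin^2(\varphi_a-\varphi_a^j)\big)^2\in[0,1].$$
Let $\mathbb E$ be the mean over $\varphi\in[0,\pi)^d$. Since $|t_a-p_{j,a}|\le2\Delta|\sin(\varphi_a-\varphi^j_a)|$, (3) gives
$$\mathbb E\,\omega_j|t-p_j|^2\le4d\,\Delta^2K^{-d-2}.$$
The product $\omega_ju_j$ is a trigonometric polynomial of degree below $4K$ in each $2\varphi_a$. It has at most $(8K)^d$ Fourier coefficients, each of modulus at most $\mathbb E\,\omega_j|u_j|$. As $\omega_j(\varphi^j)=1$,
$$|u_j(p_j)|\le(8K)^d\,\mathbb E\,\omega_j|u_j| .$$
Sum over $j$, and use (5), (6) and the concavity of the square root. With $X=m\epsilon^2/\gamma$,
$$X/2\le8^d\Big(32K^{d+2}+8\sqrt d\,K^{d/2}\,\frac\Delta\epsilon\sqrt X\Big).$$
Hence $X\le CK^d(K^2+\Delta^2/\epsilon^2)$. □

*Proof (Theorem 1a).* Take $R_0=\mathrm{Id}$, so that all $p_i$ lie in $[-2,2]^d$. Averaging the score over $t$ in this cube gives $U_K\ge S^*\ge cn\epsilon^{d+2}$. This settles the case $K>1/\epsilon$, where $\alpha_K\le2\epsilon^d$. For $K\le1/\epsilon$, Theorem 2 with $m=n$ and $\Delta=2$ also gives $U_K\ge cn\epsilon^4/K^d$. The last claim holds since each residual below $\epsilon$ adds at most $\epsilon^2$ to the score. □

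The rotation was frozen throughout, so both bounds also hold for pure translations.

## 4. Bounding the Score of the Outliers

We now construct certificates. First we consider matches that all measure the same point. Let $z\in\mathbb R^d$ be an affine function of $\theta$, let $p_1,\dots,p_m$ be fixed points, and put
$$q_i=|z-p_i|^2+\epsilon^2,\qquad s=\sum_iw_i,\qquad E=\sum_iw_iq_i .$$
Let $N(\rho)$ be the largest number of points $p_i$ in a ball of radius $\rho$, and let
$$\Gamma=\sup_{\rho\ge\epsilon}N(\rho)/\rho^2. \tag{7}$$

### 4.1. A Certificate of Order Three

**Lemma 2.** *In any dimension, $s^2\preceq48\,\Gamma E$ at order 3.*

*Proof.* Let $k_{ij}=(p_i-p_j)/\max(|p_i-p_j|,\epsilon)^2$ and $\kappa>0$. As $k_{ij}=-k_{ji}$, expanding a square gives
$$0\preceq\sum_iw_i\Big|p_i-z-\kappa\sum_jw_jk_{ij}\Big|^2=E-\epsilon^2s-\kappa\Sigma_2+\kappa^2\Sigma_3, \tag{8}$$
where
$$\Sigma_2=\sum_{i,j}w_iw_j\langle p_i-p_j,k_{ij}\rangle,\qquad \Sigma_3=\sum_{i,j,l}w_iw_jw_l\langle k_{ij},k_{il}\rangle .$$
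The coefficients of $\Sigma_2$ are nonnegative, and they equal 1 when $|p_i-p_j|\ge\epsilon$. Hence $\Sigma_2\succeq s^2-\Gamma\epsilon^2s$.

In $\Sigma_3$ we may replace each coefficient by $\tau/3$, where
$$\tau=\langle k_{ij},k_{il}\rangle+\langle k_{ji},k_{jl}\rangle+\langle k_{li},k_{lj}\rangle .$$
Let $D$ be the maximum of $\epsilon$ and the diameter of $\{p_i,p_j,p_l\}$. We claim that $|\tau|\le12/D^2$. For $D\le2\epsilon$ this follows from $|k_{ij}|\le1/\epsilon$. Otherwise let $ij$ be the shortest side of the triangle. The other two sides are at least $D/2>\epsilon$, and
$$\tau=\langle k_{ij},k_{il}-k_{jl}\rangle+\langle k_{li},k_{lj}\rangle,\qquad |k_{il}-k_{jl}|=\frac{|p_i-p_j|}{|p_i-p_l|\,|p_j-p_l|}.$$
Since $|k_{ij}|\,|p_i-p_j|\le1$, both terms are at most $4/D^2$ in modulus. This proves the claim.

By symmetry, $\Sigma_3\preceq12\sum w_iw_jw_l/D^2$, summed over the triples in which $ij$ is a longest side. For fixed $i$ and $j$ these triples have the same $D$, and $p_l$ is within $D$ of $p_i$. So there are at most $\Gamma D^2$ of them. Using $w_l\preceq1$ we get $\Sigma_3\preceq12\Gamma s^2$.

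Inserting both bounds in (8), with $\kappa=1/(24\Gamma)$, gives $0\preceq E-\kappa s^2/2$. □

### 4.2. Higher Orders in Space

In the plane $\Gamma\le CN(\epsilon)/\epsilon^2$, and Lemma 2 is all we need. In space $\Gamma$ can be larger by a factor $1/\epsilon$. We therefore replace $w_i$ by a damped variable $v_i$. It is switched off when the selected points crowd around $p_i$, which gains a factor $L^2$ at degree $L$. It is also switched off when $z$ is far from $p_i$, which gains another factor $L$.

**Lemma 3.** *Let $d=3$ and $Z\ge1$. Assume that $|p_i|\le Z$ and that $|z|^2\preceq Z^2$ at order 1. For every $0<\eta<1$ and every integer $L\ge1$ there are polynomials $v_i$ such that, at order $O(L)$,*
$$0\preceq v_i\preceq w_i,\qquad \epsilon^2\sum_i(w_i-v_i)\preceq\eta E,\qquad \epsilon^2\Big(\sum_iv_i\Big)^2\preceq A\,N(\epsilon)\Big(1+\frac1{\epsilon L^3}\Big)E,$$
*where $A$ depends only on $\eta$ and $Z$.*

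*Proof.* Write $G=N(\epsilon)$. By covering, $N(\rho)\le CG(\rho/\epsilon)^3$ for $\rho\ge\epsilon$. If $\epsilon^{4/3}>\eta$, then $m\le AG$, and $v_i=w_i$ works because $\epsilon^2s^2\preceq mE$. So let $\epsilon^{4/3}\le\eta$. We may assume $L\le\epsilon^{-1/3}$, since $L=\lfloor\epsilon^{-1/3}\rfloor$ already gives $1/(\epsilon L^3)\le8$. Then $\epsilon\le1/L$ and $\epsilon^2L^2\le\eta$.

Let $M=\lceil2/\sqrt\eta\rceil$. Split $[-Z,Z]^3$ into $(ML)^3$ equal cubes, indexed by $\ell$, with centres $\zeta^\ell$. Assign each $p_i$ to a cube $\ell(i)$ that contains it.

*Damping by distance.* Put
$$\psi_\ell=\prod_{a=1}^3F_L\Big(\frac{(z_a-\zeta_a^\ell)^2}{4Z^2}\Big).$$
Apply Rule 3 to each coordinate of $z$. By (3), $0\preceq\psi_\ell\preceq1$. For $\ell=\ell(i)$,
$$1-\psi_\ell\preceq\frac{L^2|z-\zeta^\ell|^2}{4Z^2}\preceq\frac{L^2}2|z-p_i|^2+\frac3{2M^2},$$
and therefore
$$\epsilon^2(1-\psi_{\ell(i)})\preceq\tfrac\eta2\,q_i. \tag{9}$$
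The sum $\sum_\ell\psi_\ell$ is a product of three univariate sums. By (3), a centre that is $j$ cube widths from $z_a$ contributes at most $\min(1,M^2/j^2)$. So each factor is at most $CM$ on $[-Z,Z]$, and
$$\sum_\ell\psi_\ell\preceq CM^3. \tag{10}$$

*Damping by crowding.* In this step, $j$ always ranges over the points assigned to the same cube as $p_i$. Let $b_{ij}=\epsilon^2/(|p_i-p_j|^2+\epsilon^2)$. Rule 1 gives
$$\epsilon^2\preceq2b_{ij}(q_i+q_j). \tag{11}$$
The cubes have diameter $O(Z/L)$. Summing over dyadic distances, we find
$$\sum_jb_{ij}\le\frac{A_1G}{\epsilon L},\qquad \sum_jb_{ij}^2\le A_1G,$$
where $A_1$ depends only on $Z$. Define
$$\Phi_i=\sum_jb_{ij}w_j,\qquad \Lambda=A_1G\Big(\frac8\eta+\frac1{\epsilon L^3}\Big),\qquad a_i=F_L\Big(\frac{\Phi_i}{L^2\Lambda}\Big).$$
We have $0\preceq\Phi_i\preceq L^2\Lambda$. So (3) and Rule 3 give
$$0\preceq a_i\preceq1,\qquad a_i\Phi_i\preceq\Lambda,\qquad 1-a_i\preceq\Phi_i/\Lambda .$$
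By (11) and the symmetry of $b_{ij}$,
$$\epsilon^2\sum_iw_i(1-a_i)\preceq\frac{\epsilon^2}\Lambda\sum_{i,j}b_{ij}w_iw_j\preceq\frac4\Lambda\sum_iw_iq_i\sum_jb_{ij}^2\preceq\frac\eta2E. \tag{12}$$
Let $s_\ell=\sum_{\ell(i)=\ell}w_ia_i$. In the same way,
$$\epsilon^2\sum_\ell s_\ell^2\preceq4\sum_iw_iq_i\,a_i\sum_jb_{ij}w_ja_j\preceq4\sum_iw_iq_i\,a_i\Phi_i\preceq4\Lambda E. \tag{13}$$

*Combining the two.* Set $v_i=w_ia_i\psi_{\ell(i)}$, so that $0\preceq v_i\preceq w_i$. Since $1-a_i\psi_\ell\preceq(1-a_i)+(1-\psi_\ell)$, the second claim follows from (9) and (12). Further,
$$\Big(\sum_iv_i\Big)^2=\Big(\sum_\ell\psi_\ell s_\ell\Big)^2\preceq\Big(\sum_\ell\psi_\ell\Big)\Big(\sum_\ell\psi_\ell s_\ell^2\Big),$$
because the difference is $\frac12\sum_{\ell,\ell'}\psi_\ell\psi_{\ell'}(s_\ell-s_{\ell'})^2$. The third claim now follows from (10), $\psi_\ell\preceq1$ and (13). Every certificate above is a sum of products of boundedly many certificates of order $O(L)$. □

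### 4.3. Rigid Motions

Partition $\mathbb R^d$ into grid cubes $Q$ of diameter $\epsilon$. For a set $O$ of matches, define its *clutter*
$$G(O)=\sum_QG_Q,\qquad G_Q=\max_y\,\#\{i\in O:\ x_i\in Q,\ |y_i-y|\le\epsilon\}.$$
This is the consensus that $O$ would reach if each cube could choose its own target. We regard a model as a $d\times(d+1)$ matrix with the Frobenius norm. With $\tilde x_i=(x_i,1)$ we have $e_i=\theta\tilde x_i-y_i$ and $|\tilde x_i|^2\le2$.

**Proposition 1.** *Let $d\in\{2,3\}$, $K\ge K_0$ and $H=G(O)\,\alpha_K/\epsilon^d$. Then $S_O\preceq CH\epsilon^2$ at order $K$. If $\hat\theta$ is a model with $|e_i(\hat\theta)|\ge2\epsilon$ for all $i\in O$, then also $S_O\preceq CH|\theta-\hat\theta|^2$ at order $K$.*

*Proof.* Both bounds are additive over the cubes, so we may assume that all $x_i$, $i\in O$, lie in one cube. Let $x$ be one of these points. Take $z=Rx+t$ and $p_i=y_i$. Then $|z|^2\preceq2+2T^2$ and $N(\epsilon)=G(O)$. Put
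$$J=\sum_{i\in O}w_i(|e_i|^2+\epsilon^2),\qquad\text{so that}\qquad S_O=2\epsilon^2s-J .$$
Since $z-y_i=e_i+R(x-x_i)$ and $R^TR=\mathrm{Id}$, we have $q_i\preceq2|e_i|^2+3\epsilon^2$. Hence $E\preceq3J$.

For $d=2$, take $v_i=w_i$ and use Lemma 2. For $d=3$, use Lemma 3 with $\eta=1/24$ and $L$ a small constant multiple of $K$. In both cases $V=\sum v_i$ satisfies
$$S_O\preceq2\epsilon^2V-\tfrac34J,\qquad \epsilon^2V^2\preceq H'J, \tag{14}$$
with $H'=CH$. As $2V\preceq\frac34V^2/H'+\frac43H'$, the first bound follows.

For the second, write $\delta=\theta-\hat\theta$, $\hat e_i=e_i(\hat\theta)$ and $\nu_i=-\hat e_i/|\hat e_i|$. Since $\delta\tilde x_i=e_i-\hat e_i$,
$$\tfrac12(|e_i|^2+\epsilon^2)+\epsilon\langle\nu_i,\delta\tilde x_i\rangle=\tfrac12|e_i+\epsilon\nu_i|^2+\epsilon|\hat e_i|\succeq2\epsilon^2 .$$
Multiply by $v_i$, sum, and insert in (14). With $\Xi=\sum_iv_i\nu_i\tilde x_i^T$ we get
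$$S_O\preceq\epsilon\langle\Xi,\delta\rangle-\frac J4\preceq\frac{\epsilon^2|\Xi|^2}{8H'}+2H'|\delta|^2-\frac J4 .$$
Since $v_iv_j\succeq0$, we have $|\Xi|^2\preceq2V^2$. By (14) the first term is then $\preceq J/4$. □

## 5. Exact Certificates

Proposition 1 gives one bound that is useful far from the true model and one that is useful close to it. The inlier variables provide a switch of low degree between the two. The result is a deterministic criterion for tightness.

**Theorem 3.** *Let $d\in\{2,3\}$ and $K\ge K_0$, and assume Condition 1. If*
$$|I|\ \ge\ C\,G(O)\,\alpha_K/\epsilon^d,$$
*then the least-squares fit $\hat\theta$ to $I$ is the unique optimal model, and order $K$ certifies it.*

*Proof.* Let $k=|I|$. The fit $\hat\theta=(\hat R,\hat t)$ over $SO(d)\times\mathbb R^d$ has $|\hat t|\le2$, so it is feasible. Put $\delta=\theta-\hat\theta$, $\delta_i=\delta\tilde x_i$ and $\hat e_i=e_i(\hat\theta)$.

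*The switch.* For a tuple $X$ from Condition 1, the vectors $\tilde x_i$, $i\in X$, are bounded and have determinant at least $\lambda$ in modulus. So there is $A=A(d,\lambda)\ge1$ such that, for all matrices $\delta$,
$$|\delta|^2\le A\sum_{i\in X}|\delta\tilde x_i|^2. \tag{15}$$
Let $W$ be the average of $\prod_{i\in X}w_i$ over these tuples. Then $0\preceq W\preceq1$. Define
$$\Omega=W|\delta|^2+(1-W)\epsilon^2,\qquad Y=\sum_{i\in I}\big(w_i|\delta_i|^2+(1-w_i)\epsilon^2\big).$$
Use (15), the inequality $1-\prod w_i\preceq\sum(1-w_i)$, and the disjointness of the tuples. With $\mu=\lambda/A$ they give
$$Y\succeq\mu k\,\Omega. \tag{16}$$

*The choice of $c_0$.* By optimality, $\sum_I|\hat e_i|^2\le kc_0^2\epsilon^2$, so $\sum_I|(\hat\theta-\theta^\circ)\tilde x_i|^2\le4kc_0^2\epsilon^2$. By (15), $|\hat\theta-\theta^\circ|\le2c_0\epsilon/\sqrt\mu$. Let $\sigma=\max_I|\hat e_i|$. We fix $c_0$ so small that
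$$|\hat e_i|\ge2\epsilon\ \text{ on }O,\qquad \sigma\le\epsilon/2,\qquad \beta:=\sigma+8\sigma^2/\epsilon^2\le\mu/4 .$$
The score of $\hat\theta$ is then $\hat S=\sum_I(\epsilon^2-|\hat e_i|^2)$.

*The inliers.* Substituting $e_i=\hat e_i+\delta_i$ gives
$$\hat S-S_I=Y-\sum_I(1-w_i)|\hat e_i|^2+\Pi\ \succeq\ \tfrac34Y+\Pi,\qquad \Pi=2\sum_Iw_i\langle\hat e_i,\delta_i\rangle. \tag{17}$$
We bound $\Pi$ in two ways. From $2\langle\hat e_i,\delta_i\rangle\succeq-|\delta_i|^2/4-4\sigma^2$ we get
$$\Pi\succeq-Y/4-k\beta\epsilon^2. \tag{18}$$

For the second bound we use that $\hat\theta$ is stationary. This means that $\sum_I\hat e_i=0$ and that $P=\hat R^T\sum_I\hat e_ix_i^T$ is symmetric. The operator norm of $P$ is at most $k\sigma$. Modulo $R^TR=\mathrm{Id}$,
$$2\sum_I\langle\hat e_i,\delta_i\rangle=-\big\langle P,(R-\hat R)^T(R-\hat R)\big\rangle\succeq-k\sigma|\delta|^2 .$$
We obtain $\Pi$ by subtracting the terms $2(1-w_i)\langle\hat e_i,\delta_i\rangle$. Since $2\langle\hat e_i,\delta_i\rangle\preceq\epsilon^2/4+8\sigma^2|\delta|^2/\epsilon^2$,
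$$\Pi\succeq-Y/4-k\beta|\delta|^2. \tag{19}$$
Multiply (18) by $1-W$ and (19) by $W$, and add. Together with (16) and (17) this yields
$$\hat S-S_I\succeq Y/2-k\beta\,\Omega\succeq\tfrac14\mu k\,\Omega .$$

*The outliers.* Apply Proposition 1 at order $K-d-1$. Multiply its two bounds by $1-W$ and $W$, respectively, and add. This gives $S_O\preceq CH\Omega$ at order $K$, with $H=G(O)\alpha_K/\epsilon^d$. If $k\ge8CH/\mu$, then
$$\hat S-S\ \succeq\ \tfrac18\mu k\,\Omega\ \succeq\ c\,k\epsilon^2|\theta-\hat\theta|^2. \tag{20}$$
The last step uses $|\delta|^2\preceq C$ and $\epsilon\le1$. Hence $U_K=\hat S$, and $\hat\theta$ is the only optimal model. □

By (20), every optimal solution of the moment relaxation has $\hat\theta$ as its first moments in $\theta$. So the relaxation also finds the model.

*Proof (Theorem 1b).* There are $O(\epsilon^{-2d})$ pairs of grid cubes that meet the unit ball. The expected number of outliers in the product of such a pair is at most $Bn\epsilon^{2d}$. By the Chernoff bound, the number exceeds $(e^2B+1)n\epsilon^{2d}$ with probability at most $\exp(-n\epsilon^{2d})$.

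Suppose that this happens for no pair. A ball of radius $\epsilon$ meets $O(1)$ cubes, so $G_Q\le Cn\epsilon^{2d}$ for every $Q$. Hence $G(O)\le Cn\epsilon^d$, and Theorem 3 applies. □

## 6. Applications

### 6.1. The Order Needed for Registration

Assume Conditions 1 and 2 and $n\ge C\epsilon^{-2d}\log(2/\epsilon)$. Let the inlier rate be $\alpha=|I|/n\ge C\epsilon^d$. The following statements hold with the probability given in Theorem 1.

In the plane, a fixed order certifies the optimum, however small $\epsilon$ and $\alpha$ are. In space, the least order that certifies it is
$$\Theta\big(1+(\epsilon^2/\alpha)^{1/3}\big).$$

**Complexity.** When $\alpha$ is a constant multiple of $\epsilon^3$, the least order is $\Theta(\epsilon^{-1/3})$ and the moment matrix has $n^{\Theta(\epsilon^{-1/3})}$ rows. The enumeration of [1] examines $O(n^6)$ inlier sets for any $\epsilon$.

### 6.2. Translations

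Now fix $R=\mathrm{Id}$ and let $p_i=y_i-x_i$. Here no assumptions on the data are needed.

**Theorem 4.** *For translations in any dimension $d$, all data and all $K\ge3$,*
$$c\,\epsilon^2N(\epsilon)\le S^*\le\epsilon^2N(\epsilon),\qquad cK^{-d-2}\,\epsilon^4\Gamma\le U_K\le48\,\epsilon^4\Gamma .$$
*For fixed $K\ge3$ and $d\ge2$, the worst ratio $U_K/S^*$ over $n$ matches and all thresholds is $\Theta(n^{1-2/d})$. For $d=3$ and $K\ge K_0$, the worst ratio at threshold $\epsilon$ is $\Theta(1+1/(\epsilon K^3))$, uniformly in $K$.*

*Proof.* The upper bound on $S^*$ is clear. For the lower bound, cover a fullest ball of radius $\epsilon$ by $O(1)$ sets of diameter $\epsilon/2$. Then let $t$ be a data point in the fullest of these sets.

Lemma 2 with $z=t$ gives
$$S=2\epsilon^2s-E\preceq2\epsilon^2s-\frac{s^2}{48\Gamma}\preceq48\,\epsilon^4\Gamma .$$
For the lower bound on $U_K$, apply Theorem 2 with $m=N(\rho)$ and $\Delta=\rho$, for each $\rho\ge\epsilon$.

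Since $N(\rho)\le\min\big(n,CN(\epsilon)(\rho/\epsilon)^d\big)$, we have $\epsilon^2\Gamma\le Cn^{1-2/d}N(\epsilon)$. This is attained by a grid of spacing $3\epsilon$ with $\epsilon$ of order $n^{-1/d}$, where $N(\epsilon)=1$ and $\Gamma\ge n$.

For $d=3$, Lemma 3 with $\eta=1/4$ gives $S\preceq2\epsilon^2\sum v_i-E/2$. Completing the square as above gives $U_K\le C\epsilon^2N(\epsilon)(1+1/(\epsilon K^3))$. By Theorem 1(a) for translations, the grid in the Example attains this bound. □

## 7. Conclusions

For the standard formulation of truncated L₂ registration, order $K$ of the moment hierarchy needs an inlier rate of order $\epsilon^d+\epsilon^2/K^d$. Under Conditions 1 and 2, for large samples and above a fixed order, this rate is also enough. In that setting, convex relaxation loses only a constant factor against exact optimization in the plane. In space, each fixed order loses a factor of order $1/\epsilon$.

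The results have three limitations. First, the constants are not optimized, so they do not predict the breakdown rates seen in particular experiments. Second, Theorem 1(b) is informative only when $n$ is at least of order $\epsilon^{-2d}\log(1/\epsilon)$, and the sharp rate for smaller samples is left open. Third, the barrier concerns Problem 1 as stated. Its proof evaluates a certificate at inlier assignments that are wrong for the model, so it does not cover formulations that exclude such assignments by data-dependent constraints.
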